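\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\g{\boldsymbol}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Minimax optimal recovery of extremal trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extremal tree model describes the joint tail of a random vector through bivariate distributions on the edges of a tree. The tree is usually estimated as a spanning tree weighted by extremal variograms or extremal correlations. The former need not exist and the latter need not identify the tree. We propose a rank-based weight, the harmonic coefficient, and show that it recovers every identifiable extremal tree from data in the domain of attraction. Its error exponent is linear in the separation between trees, where the existing exponents are quadratic. Under a standard second order condition, a matching lower bound determines the minimax sample size up to a constant factor, jointly in the dimension, the error probability, and the strengths of the weakest and the strongest edge. A data-driven choice of the tuning parameters costs only logarithmic factors.
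\end{abstract}

\section{Introduction}

Only a small part of a sample carries information on the joint tail of a random vector $\g X=(X_1,\dots,X_d)$, and inference in large dimensions therefore depends on sparsity. \citet{EH} define graphical models for multivariate Pareto distributions, the limits of threshold exceedances. The sparsest connected graphs are trees, and the corresponding models also describe the extremes of regularly varying Markov trees \citep{Seg}. Following \citet{CL}, an unknown tree is commonly estimated by attaching a measure of dependence to each pair of nodes and computing an optimal spanning tree.

\citet{EV} showed that this can be done non-parametrically, using either the extremal correlation $\chi$ or the extremal variogram $\Gamma$. The first choice requires a strict ordering of the correlations, which fails for some identifiable models. The second excludes models in which some variables can be extreme without the others. Suppose that $k$ out of $n$ observations are treated as extreme. Under a second order condition with exponent $\xi$, a moment condition with exponent $\gamma$, a bound on the bivariate densities and polynomial growth of $k$, their Theorem~4 bounds the error probability of the variogram tree by
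\begin{equation}\label{old}
Md^3\exp\Big[-ck\Big\{\Big(\frac{\Gamma_*}{2C}-(k/n)^{\kappa}\log^2(n/k)\Big)_+^2\wedge\frac1{(\log n)^8}\Big\}\Big],
\qquad \kappa=\frac{\gamma\xi}{1+\gamma+\xi},
\end{equation}
where $\Gamma_*$ is the smallest variogram on an edge. This bound, which rests on the concentration inequality of \citet{ELV}, is informative only if $n\gtrsim\Gamma_*^{-2-1/\kappa}\log d$.

Later work has widened the scope of these two weights. \citet{HPS} give a weaker sufficient condition for the strict ordering of extremal correlations, and \citet{EIT} transfer the method to L\'evy processes. \citet{MES} prove consistent recovery of mixture H\"usler--Reiss forests. Variograms can be infinite in those models, so their proof uses extremal correlations, and they leave open whether the clipped moments of \citet{HS} could serve instead. To our knowledge, no weight has been shown to work for all identifiable extremal trees, and the optimal sample size has not been determined.

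In this paper we settle both points with a new weight, the harmonic coefficient. For $d\ge3$, the tree is identifiable exactly when no edge is asymptotically independent or completely dependent, and our estimator is consistent in all these cases (Theorem~\ref{th:cons}). Our main result is a finite sample bound that needs no moments, densities or growth of $k$ (Theorem~\ref{th:main}). In the setting of~\eqref{old} it lowers the sufficient sample size to $\Gamma_*^{-1-1/\xi}\log d$, up to powers of $\log(1/\Gamma_*)$. In general we measure the distance of an edge from complete dependence by a bounded analogue $D$ of the variogram. If all edges satisfy $\chi\ge\alpha$ and $D\ge\beta$, and the second order condition holds with constant $K$ and exponent $\xi\le1$, then
\begin{equation}\label{rate}
N=\frac{\log^2(1/\alpha)}{\alpha\beta}\Big\{\frac{K\log(1/\alpha)}{\alpha\beta}\Big\}^{1/\xi}\log(d/\delta)
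\end{equation}
observations are, up to a constant factor, necessary and sufficient for recovery with probability $1-\delta$ (Theorem~\ref{th:minimax}). At a logarithmic cost, none of $\alpha,\beta,K,\xi$ has to be known (Theorem~\ref{th:adapt}).

The gain comes from analyzing differences of weights, whose variance is small whenever their mean is small. This principle, and the resulting product of a weak-edge and a strong-edge parameter, appear in the work of \citet{BK} on Ising trees. To use it here we need a weight that has this property for arbitrary edge distributions and retains it when the margins are estimated by ranks. Our estimator uses smooth rank scores that emphasize the tail, an idea also found in \citet{KJ}.

Section~\ref{sec:models} collects the background, and Section~\ref{sec:harm} introduces the harmonic coefficient. The results on structure learning are in Section~\ref{sec:learn}. All proofs are given in the Appendix.

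\section{Extremal graphical models}\label{sec:models}

\subsection{Multivariate Pareto distributions}

Let $V=\{1,\dots,d\}$ with $d\ge3$, let $\g X$ have continuous marginal distribution functions $F_i$, and put $U_i=1-F_i(X_i)$. The vector $\g X$ is in the domain of attraction of the multivariate Pareto vector $\g Y$ if the law of $q/\g U$ given $\min_iU_i<q$ converges weakly to that of $\g Y$ as $q\to0$. Given $Y_m>1$, the vector $\g Y$ is distributed as $P\g W^m$, where $P$ is standard Pareto and independent of the extremal function $\g W^m\ge\g 0$. We have $W^m_m=1$ and $\E W^m_i\le1$.

We work with the exponent measure in inverted coordinates; see \citet[Chapter~5]{Res} and \citet{Seg}. This is the measure $\Lambda$ on $(0,\infty]^d\setminus\{\g\infty\}$ such that, for all $m\in V$ and $f\ge0$,
\begin{equation}\label{Lambda}
\int_{\{x_m<\infty\}}f\,d\Lambda=\int_0^\infty\E f(z/\g W^m)\,dz .
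\end{equation}
Its margins on $(0,\infty)$ are Lebesgue measure. For $m\in I\subset V$ and $\g u\in[0,\infty)^I$ let
\[
R_I(\g u)=\Lambda(\g x:\g x_I\le\g u)=\E\min_{i\in I}u_iW^m_i .
\]
The domain of attraction condition is equivalent to $q^{-1}\bP(\g U_I\le q\g u)\to R_I(\g u)$ for all non-empty $I$ and all $\g u$. The extremal correlation and, when it exists, the extremal variogram are
\[
\chi_{ij}=\E(W^i_j\wedge1),\qquad \Gamma^{(m)}_{ij}=\Var(\log W^m_i-\log W^m_j).
\]

\subsection{Extremal tree models}

Let $T=(V,E)$ be a tree, and write $\ph(hl;T)$ for the edges on its path from $h$ to $l$, oriented in this direction. The vector $\g Y$ is an extremal graphical model on $T$ if, for each $m$, its law given $Y_m>1$ has the global Markov property on $T$. By Proposition~1 of \citet{EV}, this holds if and only if for each $m$
\[
\g W^m\overset{(d)}=\Big(\prod_{e\in\ph(mi;T)}W_e\Big)_{i\in V},
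\]
with independent factors $W_{(i,j)}\overset{(d)}=W^i_j$. The bivariate Pareto distributions on the edges can be chosen freely. Each is determined by the law of $W^i_j$ for one orientation, which can be any law on $[0,\infty)$ with mean at most one, and $\bP(W^j_i>0)=\E W^i_j$.

We will use two consequences. If $i$ lies on the path from $h$ to $l$, then
\begin{equation}\label{markov}
W^i_h\text{ and }W^i_l\text{ are independent},\qquad (W^h_i,W^h_l)\overset{(d)}=(B,AB),
\end{equation}
where $A\overset{(d)}=W^i_l$ and $B\overset{(d)}=W^h_i$ are independent. Moreover \citep{EV,HPS},
\begin{equation}\label{chiorder}
\chi_{hi}\chi_{il}\le\chi_{hl}\le\chi_{hi}\wedge\chi_{il}.
\end{equation}

\section{The harmonic coefficient}\label{sec:harm}

The upper bound in~\eqref{chiorder} is Jensen's inequality for $w\mapsto w\wedge1$, and it can be an equality because this function is piecewise linear. We replace it by strictly concave functions. A related monotonicity property of tail dependence functions is studied by \citet{SS}.

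\subsection{Limiting harmonic coefficient}

For $a,b\ge1$, equation~\eqref{Lambda} gives
\begin{equation}\label{psi}
\psi_{ij}(a,b):=\int e^{-ax_i-bx_j}\,d\Lambda=\E\frac{W^i_j}{aW^i_j+b}\le\min(\chi_{ij},1/a,1/b).
\end{equation}

\begin{definition}
The harmonic coefficient with $L\ge1$ scales and the harmonic variogram are
\[
\theta_{ij}=\sum_{s=0}^{L-1}\{\psi_{ij}(2^s,1)+\psi_{ij}(1,2^s)\},\qquad
D_{ij}=\int(e^{-x_i}-e^{-x_j})^2\,d\Lambda=1-2\psi_{ij}(1,1).
\]
\end{definition}

Both are symmetric in $i,j$ and finite for every $\g Y$. The names reflect that $2\psi_{ij}(1,1)$ is the expected harmonic mean of $1$ and $W^i_j$. We have $D_{ij}=D(W^i_j)$, where for $B\ge0$ with $\E B\le1$
\begin{equation}\label{D}
D(B):=\E\frac{1-B}{1+B}=\E\frac{(1-B)^2}{2(1+B)}+\frac{1-\E B}2 .
\end{equation}
This is a triangular discrimination \citep{LC}, and it obeys the usual comparison with total variation,
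\begin{equation}\label{Dchi}
(1-\chi_{ij})^2\le D_{ij}\le1-\chi_{ij}.
\end{equation}
Indeed, the upper bound is $2w/(1+w)\ge w\wedge1$, and the lower bound is the Cauchy--Schwarz inequality applied to $2(1-\chi_{ij})=\E|1-W^i_j|+1-\E W^i_j$.

\subsection{Pre-asymptotic approximation}

For $q\in(0,1]$ let $\Lambda_q=q^{-1}\bP(\g U/q\in\cdot\,)$. Its margins are Lebesgue measure on $[0,1/q]$. We measure its distance from $\Lambda$ by
\[
\eps_q=\max_{1\le|I|\le3}\ \sup_{\g u\in[0,\infty)^I}e^{-\|\g u\|_\infty/2}\,\big|q^{-1}\bP(\g U_I\le q\g u)-R_I(\g u)\big| .
\]
Both functions in the difference are $1$-Lipschitz in each coordinate and bounded by $\|\g u\|_\infty$. Hence $\eps_q\to0$ as $q\to0$ whenever $\g X$ is in the domain of attraction of $\g Y$. A rate is provided by the following second order condition.
\begin{itemize}
\item[(B)] There are $K\ge1$ and $\xi>0$ such that, for $|I|\in\{2,3\}$ and $\g u\in[0,1]^I$,
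\[
|\bP(\g U_I\le\g u)-R_I(\g u)|\le K\|\g u\|_\infty^{1+\xi}.
\]
\end{itemize}
Up to the value of $K$, this is condition (B) of \citet{EV}, by inclusion--exclusion and the equivalent form (B$'$) in their supplement. The inequality is trivial for $|I|=1$ and for $\|\g u\|_\infty>1$. Therefore (B) implies
\begin{equation}\label{bias}
\eps_q\le C_\xi Kq^\xi .
\end{equation}
Here and below, $c_\xi$ and $C_\xi$ are positive constants that depend only on $\xi$, while $c$ and $C$ are universal unless stated otherwise. Their values may change between occurrences.

\section{Structure learning for extremal tree models}\label{sec:learn}

Throughout this section $\g Y$ is an extremal graphical model on $T=(V,E)$.

\subsection{Identification of the tree}

\begin{proposition}\label{prop:gap}
Let $(i,j)\in\ph(hl;T)$, $\bar D=D_{hi}\vee D_{jl}$ and $\tau=2^{1-L}$. Then $D_{hl}\ge D_{ij}$ and $\theta_{hl}\le\theta_{ij}$, and the latter inequality is strict if $\chi_{ij}\bar D>0$. Moreover,
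\[
\theta_{ij}-\theta_{hl}\ge\tfrac29(\chi_{ij}-2\tau)\bar D .
\]
\end{proposition}

The gap is positive for every $(h,l)\notin E$ under the following condition, which cannot be weakened.
\begin{itemize}
\item[(I)] Every edge $e\in E$ satisfies $0<\chi_e<1$.
\end{itemize}

\begin{corollary}\label{cor:id}
If (I) holds, then $T$ is the only tree on which $\g Y$ is an extremal graphical model, and for each $L\ge1$ it is the unique maximum spanning tree for the weights $\theta_{ij}$. If (I) fails, then $\g Y$ is also an extremal graphical model on another tree.
\end{corollary}

\begin{example}
On the path $1-2-3$ let $W^2_1=W^2_3=1/2$. \citet{HPS} observe that $\chi_{12}=\chi_{23}=\chi_{13}=1/2$ in this model. The matrix $\Gamma^{(2)}$ vanishes, and $\Gamma^{(1)}$ and $\Gamma^{(3)}$ do not exist. Thus none of the existing weights identifies the tree. With $L=1$ we obtain $\theta_{12}=\theta_{23}=2/3$ and $\theta_{13}=1/2$.
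\end{example}

\subsection{Estimation}

Let $\g X_1,\dots,\g X_n$ be independent copies of $\g X$. Let $r_{ti}$ be the rank of $X_{ti}$ among $X_{1i},\dots,X_{ni}$, with rank one for the largest value. For $1\le k\le n$ define
\[
\hat\psi_{ij}(a,b)=\frac1k\sum_{t=1}^n\exp\Big(-\frac{ar_{ti}+br_{tj}}k\Big),\qquad
\hat\theta_{ij}=\sum_{s=0}^{L-1}\{\hat\psi_{ij}(2^s,1)+\hat\psi_{ij}(1,2^s)\}.
\]
The parameter $k$ plays the role of the number of exceedances. Once the ranks are known, all weights are obtained from $L$ products of a $d\times n$ and an $n\times d$ matrix. Our estimator $\hat T_{k,L}$ is any maximum spanning tree for the weights $\hat\theta_{ij}$.

\begin{theorem}\label{th:cons}
Let $\g X$ be in the domain of attraction of $\g Y$, assume (I), and fix $L\ge1$. There are $q^*,c,C>0$, depending on $L$ and the law of $\g X$, such that
\[
\bP(\hat T_{k,L}\ne T)\le Ce^{-ck}\qquad\text{whenever }k/n\le q^*.
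\]
\end{theorem}

In particular, $\hat T_{k,L}$ is consistent if $k\to\infty$ and $k/n\to0$. This extends the conclusion of Theorem~2 of \citet{EV} to all identifiable models. Margins that are continuous only in the upper tail can be handled by breaking ties at random. Doing so replaces $F_i(X_i)$ by its randomized uniform version and leaves the limit $\g Y$ unchanged.

\subsection{Estimation in growing dimensions}

The model may now depend on $n$. The following inequality is the main technical step. The product $\chi_{ij}\bar D$, which bounds the gap from below in Proposition~\ref{prop:gap}, also bounds the variance of its estimator from above.

\begin{proposition}\label{prop:conc}
Let $(i,j)\in\ph(hl;T)$, $\bar D=D_{hi}\vee D_{jl}$ and $\lambda\ge1$. With probability at least $1-Ce^{-\lambda}$,
\[
\big|(\hat\theta_{ij}-\hat\theta_{hl})-(\theta_{ij}-\theta_{hl})\big|
\le C\bigg(L\sqrt{\frac{\chi_{ij}\bar D\lambda}k}+\frac{L^2\lambda}k+L\eps_{k/n}\bigg).
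\]
\end{proposition}

Define
\[
\chi_*=\min_{e\in E}\chi_e,\qquad
\mu=\min\{\chi_eD_{e'}:\ e,e'\in E\text{ are distinct and share a node}\}.
\]
By~\eqref{Dchi}, the separation $\mu$ is positive if and only if (I) holds.

\begin{theorem}\label{th:main}
Assume (I) and let $2^L\ge16/\chi_*$. For every $\g X$ with continuous margins and all $1\le k\le n$,
\[
\bP(\hat T_{k,L}\ne T)\le Cd^3\exp\Big\{-\frac{ck}{L^2}\big(\mu-CL\eps_{k/n}\big)_+\Big\}.
\]
\end{theorem}

To compare this with~\eqref{old}, we recall the moment condition of \citet{EV}.
\begin{itemize}
\item[(T)] There are $\gamma>0$ and $K_W<\infty$ with $\E(W^i_j)^{-\gamma}\le K_W$ for all $i,j\in V$.
\end{itemize}
Let $\Gamma_*=\min_{e\in E}\sum_mw_m\Gamma^{(m)}_e$ for arbitrary weights $w_m\ge0$ that sum to one.

\begin{corollary}\label{cor:vario}
Assume (B), that (T) holds for pairs of adjacent nodes, and that $\Gamma_*>0$. There are $L,c,C$, depending only on the constants in (B) and (T), such that
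\[
\bP(\hat T_{k,L}\ne T)\le Cd^3\exp\Big[-ck\Big\{\frac{\Gamma_*}{\log^2(2+1/\Gamma_*)}-C(k/n)^\xi\Big\}_+\Big].
\]
For H\"usler--Reiss trees the logarithm can be omitted.
\end{corollary}

Relative to~\eqref{old}, the square and the cap $(\log n)^{-8}$ have disappeared, and the bias exponent has increased from $\kappa$ to $\xi$. The conditions on densities and on the growth of $k$ are no longer needed.

\begin{remark}
Apart from bias, the error exponent of the extremal correlation tree in Theorem~3 of \citet{EV} is of order $k\mu_\chi^2$. Here $\mu_\chi$ is the smallest gap $\chi_{ij}-\chi_{hl}$ with $(h,l)\notin E$ and $(i,j)\in\ph(hl;T)$. For adjacent edges, \eqref{chiorder} and~\eqref{Dchi} give $\mu_\chi\le\chi_e(1-\chi_{e'})\le(\chi_eD_{e'})^{1/2}$. Hence $\mu\ge\mu_\chi^2$, while $\mu_\chi$ can vanish when $\mu$ does not. We do not claim that $\hat T_{k,L}$ is better in each individual model. Its optimality holds in the minimax sense described next.
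\end{remark}

\subsection{Minimax optimality}

Let $\mathcal P(d,\alpha,\beta,K,\xi)$ consist of all laws with continuous margins that are in the domain of attraction of an extremal tree model with
\[
\chi_e\ge\alpha,\qquad D_e\ge\beta,\qquad e\in E,
\]
and that satisfy (B) with constants $K$ and $\xi$. Let $n^*$ be the smallest sample size at which some estimator, not necessarily based on ranks or spanning trees, recovers $T$ with probability at least $1-\delta$ under every law in this class.

\begin{theorem}\label{th:minimax}
Let $d\ge3$, $\alpha\in(0,1/100]$, $\beta,\delta\in(0,1/4]$, $K\ge20$ and $\xi\in(0,1]$. With $N$ as in~\eqref{rate},
\[
c_\xi N\le n^*\le C_\xi N .
\]
The upper bound holds for every $\xi>0$. It is attained by $\hat T_{k,L}$ with $L=\lceil\log_2(16/\alpha)\rceil$ and $k=\lceil CL^2\log(d/\delta)/(\alpha\beta)\rceil$.
\end{theorem}

The hardest models have one strong edge and many weakly attached leaves, and the task is to decide to which end of the strong edge each leaf belongs. The extremal function of a weak edge can be spread over $\log(1/\alpha)$ orders of magnitude, which accounts for the logarithms in~\eqref{rate}. As in lower bounds for the stable tail dependence function \citep{DH}, the competing laws differ only far in the tail.

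\subsection{Choice of the tuning parameters}

The values of $k$ and $L$ in Theorem~\ref{th:minimax} depend on $\alpha$ and $\beta$. In the spirit of \citet{Lep}, one can avoid this by increasing $k$ until the estimated tree stands out from the noise. For $L=1,\dots,\lfloor\log_2n\rfloor$ compute the weights with $k=2^L$, the tree $\hat T_L=\hat T_{2^L,L}$ with edge set $\hat E_L$, and
\[
\hat m_L=\min_{e\notin\hat E_L}\ \min_{e'\in\ph(e;\hat T_L)}(\hat\theta_{e'}-\hat\theta_e),\qquad
t_L=C_1L^22^{-L}\log(dL/\delta).
\]
Let $\hat T_{\rm ad}$ be the first $\hat T_L$ with $\hat m_L>t_L$, or an arbitrary tree if there is none.

\begin{theorem}\label{th:adapt}
There is a universal choice of $C_1$ with the following property. Assume (I) and (B), let $\delta\in(0,1/4]$, and let $L_*$ be the smallest integer $L\ge1$ with $t_L\le\mu/18$. Then $\bP(\hat T_{\rm ad}\ne T)\le\delta$ as soon as
\[
n\ge C_\xi\frac{L_*^2}{\mu}\Big(\frac{KL_*}{\mu}\Big)^{1/\xi}\log(dL_*/\delta).
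\]
Moreover, $L_*\le C\log\{\log(d/\delta)/\mu\}$.
\end{theorem}

Thus $\hat T_{\rm ad}$ attains~\eqref{rate} up to powers of $\log\{1/(\alpha\beta)\}$ and $\log\log(d/\delta)$. We have not tried to find a value of $C_1$ that is suitable for practical use.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Proposition~\ref{prop:gap}}

Let $g(y)=y/(1+y)$, and let $B\ge0$ satisfy $\E B\le1$. For $y\ge0$, direct calculation and~\eqref{D} give
\begin{equation}\label{jensen}
g(y)-\E g(yB)=\frac y{(1+y)^2}\Big\{1-\E B+\E\frac{y(1-B)^2}{1+yB}\Big\}\ge\frac{2y(y\wedge1)}{(1+y)^2}D(B).
\end{equation}
Since $D(B)=1-2\E g(B)$, it follows that $D(B_1B_2)\ge D(B_1)\vee D(B_2)$ for independent non-negative variables with means at most one.

We have $W^h_l\overset{(d)}=AB$, where $A\overset{(d)}=W^i_j$ and $B$ is the product of copies of $W^h_i$ and $W^j_l$, all three being independent. Thus $D_{hl}\ge D_{ij}$ and $D(B)\ge\bar D$. By~\eqref{psi}, $\theta_{ij}-\theta_{hl}=\E\Delta(A)$, where
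\[
\Delta(w)=\sum_{s=0}^{L-1}\Big[2^{-s}\{g(2^sw)-\E g(2^swB)\}+\{g(2^{-s}w)-\E g(2^{-s}wB)\}\Big].
\]
By~\eqref{jensen}, every term is non-negative, and positive if $wD(B)>0$. This proves the qualitative statements.

If $w\in[\tau,1]$, choose $s\le L-1$ with $y=2^sw\in[1,2]$. The first term for this $s$ is at least $2wD(B)/(1+y)^2\ge2w\bar D/9$. If $w\in[1,1/\tau]$, choose $s\le L-1$ with $y=2^{-s}w\in[1,2]$. The second term is then at least $4\bar D/9$. By Markov's inequality $\bP(A>1/\tau)\le\tau$, and so
\[
\E\Delta(A)\ge\tfrac29\bar D\,\E[(A\wedge1)\one\{\tau\le A\le1/\tau\}]\ge\tfrac29\bar D(\chi_{ij}-2\tau).
\]
This completes the proof.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:id}}

We use the exchange property of spanning trees. For any tree $T'=(V,E')\ne T$ there are $e\in E\setminus E'$ and $e'\in E'\setminus E$ such that, ignoring orientation,
\begin{equation}\label{exchange}
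e\in\ph(e';T),\qquad e'\in\ph(e;T').
\end{equation}
To see this, take any $e\in E\setminus E'$, and let $e'$ be an edge of $\ph(e;T')$ that joins the two components of $T$ with $e$ removed. Replacing $e'$ by $e$ in $T'$ gives another spanning tree. Consequently, $T$ is the unique maximum spanning tree whenever each pair outside $E$ has smaller weight than all edges on its path in $T$.

Let $(h,l)\notin E$ and $(i,j)\in\ph(hl;T)$. One of $\ph(hi;T)$ and $\ph(jl;T)$ contains an edge adjacent to $(i,j)$. The monotonicity of $D$ in Proposition~\ref{prop:gap} therefore yields
\begin{equation}\label{mu}
\chi_{ij}\bar D\ge\mu .
\end{equation}
Under (I) we obtain $\theta_{hl}<\theta_{ij}$, so that $T$ is the unique maximum spanning tree. If $\g Y$ were also a model on $T'\ne T$, the edges in~\eqref{exchange} would satisfy both $\theta_e>\theta_{e'}$ and $\theta_{e'}\ge\theta_e$, which is impossible.

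Suppose now that (I) fails at the edge $(i,j)$. If $\chi_{ij}=0$, then $W^i_j=W^j_i=0$. We replace this edge by another one between the same two components, again with zero extremal functions. If $\chi_{ij}=1$, then $W^i_j=W^j_i=1$. We move an adjacent edge from one of the nodes $i,j$ to the other and keep its distribution. Both operations are possible because $d\ge3$, and neither changes the law of any $\g W^m$.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:conc}}

Put $q=k/n$, $\eps=\eps_q$ and $x_{ti}=\{1-F_i(X_{ti})\}/q$. Let $\hat\Lambda$ be the measure with mass $1/k$ at each of $\g x_1,\dots,\g x_n$, so that $\E\hat\Lambda=\Lambda_q$. We write $\nu f=\int f\,d\nu$, and $\|\cdot\|$ is the norm of $L^2(\Lambda_q)$. For $i\ne j$ and $a,b\ge1$ define
\[
m_{ij}^{a,b}(z)=a\int\one\{x_i\ge z\}e^{-ax_i-bx_j}\,d\Lambda_q,\qquad
\varphi_{ij}^{a,b}(\g x)=e^{-ax_i-bx_j}-m_{ij}^{a,b}(x_i)-m_{ji}^{b,a}(x_j).
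\]
Let $\bar m_{ij}^{a,b}$ be defined like $m_{ij}^{a,b}$ with $\Lambda$ in place of $\Lambda_q$. At $z$, both functions lie in $[0,e^{-az}]$. In particular $|\varphi^{a,b}_{ij}|\le2$. Note also that $\varphi_{ij}^{a,b}=\varphi_{ji}^{b,a}$.

The next three lemmas treat the bias, the effect of the ranks and the variance.

\begin{lemma}\label{lem:bias}
If $1\le|I|\le3$ and $a_i\ge1$ for $i\in I$, then $|(\Lambda_q-\Lambda)\exp(-\sum_{i\in I}a_ix_i)|\le8\eps$. Moreover, $\int_0^\infty(m^{a,b}_{ij}-\bar m^{a,b}_{ij})^2\,dz\le8\eps$.
\end{lemma}

\begin{proof}
Let $E_i$ be independent standard exponential variables, and let $R^q_I(\g u)=\Lambda_q(\g x_I\le\g u)$. By Fubini's theorem the first difference equals $\E(R^q_I-R_I)\{(E_i/a_i)_{i\in I}\}$. Its absolute value is at most $\eps\,\E\exp(\sum_{i\in I}E_i/2)=2^{|I|}\eps$. Similarly,
\[
m^{a,b}_{ij}(z)=a\,\E\{R^q_{ij}(E_i/a,E_j/b)-R^q_{ij}(z\wedge(E_i/a),E_j/b)\},
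\]
and the same formula links $\bar m^{a,b}_{ij}$ and $R_{ij}$. The two functions thus differ by at most $8a\eps$, and also by at most $e^{-az}$. Multiply these two bounds and integrate.
\end{proof}

For the empirical stable tail dependence function, \citet{BCEV} obtain finite sample linearizations under smoothness conditions on the limit. The smooth scores allow a remainder of order $\lambda/k$ without such conditions.

\begin{lemma}\label{lem:lin}
Let $\lambda\ge1$ and $1\le a,b\le k/(36\lambda)$, and put $f(\g x)=e^{-ax_i-bx_j}$. With probability at least $1-Ce^{-\lambda}$,
\[
\big|\hat\psi_{ij}(a,b)-\Lambda_qf-(\hat\Lambda-\Lambda_q)\varphi_{ij}^{a,b}\big|\le C\lambda/k .
\]
\end{lemma}

\begin{proof}
We use three known inequalities. Let $\mathbb G_n$ be the empirical distribution function of $n$ independent uniform variables. For $u_0,\eta\in(0,1]$, \citet[Lemma~1]{Wel} and \citet{Mas} give, respectively,
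\begin{equation}\label{emp}
\bP\Big(\sup_{u_0\le u\le1}\Big|\frac{\mathbb G_n(u)}u-1\Big|>\eta\Big)\le2e^{-nu_0\eta^2/3},\qquad
\bP\Big(\sup_{0\le u\le1}|\mathbb G_n(u)-u|>\sqrt{\frac\lambda{2n}}\Big)\le2e^{-\lambda}.
\end{equation}
Next, let $H_0$ be a bounded kernel whose expectation in either argument vanishes, and put $v=\sup_{\g x}\E\{H_0(\g x,\g x_1)^2+H_0(\g x_1,\g x)^2\}$. By \citet[Corollary~3.4]{GLZ}, see also \citet[Theorem~3.4]{HR}, with probability at least $1-Ce^{-\lambda}$,
\begin{equation}\label{ustat}
\Big|\sum_{t\ne t'}H_0(\g x_{t'},\g x_t)\Big|\le C\Big[n\{\E H_0(\g x_1,\g x_2)^2\}^{1/2}\lambda+(nv)^{1/2}\lambda^{3/2}+\|H_0\|_\infty\lambda^2\Big].
\end{equation}

\emph{Step 1: the ranks.} Let $G_i(z)=\hat\Lambda(x_i\le z)$, so that $G_i(x_{ti})=r_{ti}/k$ almost surely. Put $\eta=\sqrt{a\lambda/k}\le1/6$. By the first bound in~\eqref{emp}, $|G_i(z)-z|\le2\eta z$ on $[1/a,1/q]$ with probability at least $1-2e^{-\lambda}$. On this event $n_0=kG_i(1/a)\le2k/a$. Given $n_0$, the points $x_{ti}$ in $[0,1/a]$ are independent and uniform. Outside a further event of probability $2e^{-\lambda}$, the second bound therefore gives
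\[
|G_i(z)-z|\le\frac{\sqrt{n_0\lambda/2}}k+|G_i(1/a)-1/a|\le3\eta/a,\qquad z\le1/a .
\]
Write $y_t=ax_{ti}$ and $\hat y_t=ar_{ti}/k$. We have shown that $|\hat y_t-y_t|\le3\eta(1+y_t)$ for all $t$. Since $3\eta\le1/2$, this implies $1+y_t\le2(1+\hat y_t)$ and $y_t\wedge\hat y_t\ge(2\hat y_t-1)/3$. As the ranks run through $1,\dots,n$, we obtain $\sum_te^{-y_t}\le Ck/a$ and
\[
Q_i:=\frac1k\sum_t(\hat y_t-y_t)^2e^{-(y_t\wedge\hat y_t)}
\le\frac{C\eta^2}k\sum_{r\ge1}(1+ar/k)^2e^{-2ar/(3k)}\le\frac{C\lambda}k .
\]
The same holds for $Q_j$, defined with $(j,b)$ in place of $(i,a)$.

\emph{Step 2: Taylor expansion.} Both $2|e^{-\hat y}-e^{-y}+(\hat y-y)e^{-y}|$ and $(e^{-\hat y}-e^{-y})^2$ are at most $(\hat y-y)^2e^{-(y\wedge\hat y)}$. Expanding the product of the two exponentials shows that $\hat\psi_{ij}(a,b)$ differs by at most $Q_i+Q_j$ from
\begin{equation}\label{taylor}
\hat\Lambda f-\frac ak\sum_t\{G_i(x_{ti})-x_{ti}\}f(\g x_t)-\frac bk\sum_t\{G_j(x_{tj})-x_{tj}\}f(\g x_t).
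\end{equation}

\emph{Step 3: projection.} Let $H(\g x',\g x)=a\one\{x_i'\le x_i\}f(\g x)$, and let $H_0$ be obtained by centering $H$ in both arguments under the law of $\g x_1$. Then
\[
\frac ak\sum_t\{G_i(x_{ti})-x_{ti}\}f(\g x_t)=\{(\hat\Lambda-\Lambda_q)\otimes\hat\Lambda\}H
=(\hat\Lambda-\Lambda_q)m_{ij}^{a,b}(x_i)+\frac1{k^2}\sum_{t,t'}H_0(\g x_{t'},\g x_t).
\]
We have $0\le H\le ae^{-a(x_i+x_i')/2}$, and $x_{1i}$ has density $q$ on $[0,1/q]$. The expectations of $H$ in one or both arguments are thus at most $2q$. Furthermore $\|H_0\|_\infty\le4a$, $\E H_0^2\le q^2$ and $v\le Cqa$. By Step~1, the terms with $t=t'$ contribute at most $k^{-2}\sum_t(ae^{-y_t}+6q)\le C/k$. By~\eqref{ustat} and $a\lambda\le k$, the other terms contribute at most
\[
Ck^{-2}\{k\lambda+(ka)^{1/2}\lambda^{3/2}+a\lambda^2\}\le C\lambda/k .
\]
The last term of~\eqref{taylor} is treated in the same way, and the claim follows.
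\end{proof}

\begin{lemma}\label{lem:var}
If $i\ne l$ lies on the path from $h$ to $l$, then for all $a,b\ge1$
\[
\|\varphi_{il}^{a,b}-\varphi_{hl}^{a,b}\|^2\le C(\chi_{il}D_{hi}+\eps).
\]
\end{lemma}

\begin{proof}
We may assume that $h\ne i$. We bound the differences of the three terms of $\varphi$ separately.

\emph{First term.} Let $F(\g x)=e^{-bx_l}(e^{-ax_i}-e^{-ax_h})^2$. The first difference has squared norm at most $\Lambda_qF$. By the second part of~\eqref{markov}, the set $\{x_i=\infty,\ x_h\vee x_l<\infty\}$ is $\Lambda$-null. Hence $\Lambda F$ can be computed from~\eqref{Lambda} with $m=i$. Let $A=W^i_l$ and $B=W^i_h$, which are independent, and put $p=b/(2A)$ and $a'=a/B$. For $A,B>0$,
\[
\int_0^\infty e^{-2pz}(e^{-az}-e^{-a'z})^2dz=\frac{(a-a')^2}{2(p+a)(p+a')(2p+a+a')}\le\frac1{p+a}\cdot\frac{(1-B)^2}{2(1+B)} .
\]
The bound remains valid if $A=0$ or $B=0$. Since $1/(p+a)\le2(A\wedge1)$, equation~\eqref{D} and Lemma~\ref{lem:bias} give
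\[
\Lambda_qF\le2\chi_{il}D_{hi}+32\eps .
\]

\emph{Third term.} By the Cauchy--Schwarz inequality,
\[
\{m^{b,a}_{li}(z)-m^{b,a}_{lh}(z)\}^2\le b^2\Big(\int_z^\infty e^{-bx}dx\Big)\Lambda_qF=be^{-bz}\Lambda_qF .
\]
Integration over $z$ shows that this difference also has squared norm at most $\Lambda_qF$.

\emph{Second term.} We omit the superscripts $a,b$ and consider $m_{il}(x_i)-m_{hl}(x_h)$. By Lemma~\ref{lem:bias} it suffices to bound the squared norms of $\bar m_{il}(x_i)-\bar m_{il}(x_h)$ and of $(\bar m_{il}-\bar m_{hl})(x_h)$. Let $B'\overset{(d)}=W^h_i$ be independent of $A$, and put $\rho=A/(aA+b)$ and $\rho'=AB'/(aAB'+b)$. Then $a\rho\le1$, $a\rho'\le1$ and $\E\rho\le\chi_{il}$. By~\eqref{Lambda} and~\eqref{markov},
\[
\bar m_{il}(z)=\E(a\rho e^{-z/\rho}),\qquad\bar m_{hl}(z)=\E(a\rho'e^{-z/\rho'}),
\]
where $e^{-z/0}=0$. Jensen's inequality, Lemma~\ref{lem:bias} and the homogeneity of $\Lambda$ yield
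\[
\|\bar m_{il}(x_i)-\bar m_{il}(x_h)\|^2\le\E\int(e^{-x_i/\rho}-e^{-x_h/\rho})^2d\Lambda_q\le D_{hi}\,\E\rho+32\eps .
\]
Next, on $\{\rho>0\}$,
\[
a^2\int_0^\infty(\rho e^{-z/\rho}-\rho'e^{-z/\rho'})^2dz
=\frac{a^2(\rho-\rho')^2(\rho^2+3\rho\rho'+\rho'^2)}{2(\rho+\rho')}
\le5\rho\,\frac{(1-\rho'/\rho)^2}{2(1+\rho'/\rho)},
\]
and the integral vanishes on $\{\rho=0\}$. The ratio $\rho'/\rho$ lies between $1$ and $B'$, and $(1-y)^2/(1+y)$ increases as $y$ moves away from one. We may therefore replace $\rho'/\rho$ by $B'$. Jensen's inequality and~\eqref{D} then give $\|(\bar m_{il}-\bar m_{hl})(x_h)\|^2\le5\chi_{il}D_{hi}$.
\end{proof}

We can now prove the proposition. Put $\lambda'=\lambda+\log L\le L\lambda$. Among the $2L$ pairs $(a,b)$ in the definition of $\theta$, let $\mathcal S$ list those with $a\vee b\le k/(36\lambda')$. Both $\psi$ and $\hat\psi$ lie in $[0,1/(a\vee b)]$, by~\eqref{psi} and because $k^{-1}\sum_{r\ge1}e^{-ar/k}\le1/a$. Summing a geometric series shows that the pairs outside $\mathcal S$ contribute at most $C\lambda'/k$.

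For the pairs in $\mathcal S$ we apply Lemma~\ref{lem:bias}, and Lemma~\ref{lem:lin} with $\lambda'$. By a union bound, with probability at least $1-Ce^{-\lambda}$ the quantity to be bounded is at most
\[
|(\hat\Lambda-\Lambda_q)\Phi|+C(L^2\lambda/k+L\eps),\qquad
\Phi=\sum_{(a,b)\in\mathcal S}(\varphi^{a,b}_{ij}-\varphi^{a,b}_{hl}).
\]
Each summand equals $(\varphi^{b,a}_{ji}-\varphi^{b,a}_{li})+(\varphi^{a,b}_{il}-\varphi^{a,b}_{hl})$. Lemma~\ref{lem:var} applies to both brackets, and $\chi_{il}\le\chi_{ij}$ by~\eqref{chiorder}. Hence $\|\Phi\|^2\le CL^2(\chi_{ij}\bar D+\eps)$. Also $|\Phi|\le8L$ and $n\E\Phi(\g x_1)^2=k\|\Phi\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,
\[
|(\hat\Lambda-\Lambda_q)\Phi|\le CL\sqrt{(\chi_{ij}\bar D+\eps)\lambda/k}+CL\lambda/k .
\]
It remains to use $\sqrt{\eps\lambda/k}\le\eps+\lambda/k$.\hfill$\Box$

\subsection{Proofs of Theorems~\ref{th:cons} and~\ref{th:main}}

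By the argument following~\eqref{exchange}, $\hat T_{k,L}=T$ if $\hat\theta_{ij}>\hat\theta_{hl}$ for all $(h,l)\notin E$ and $(i,j)\in\ph(hl;T)$. There are at most $d^3$ such comparisons.

In Theorem~\ref{th:cons}, the corresponding population gaps have a positive minimum, by Proposition~\ref{prop:gap} and~\eqref{mu}. Since $\eps_q\to0$, the bound of Proposition~\ref{prop:conc} with $\lambda=ck$ is below this minimum if $c$ and $q^*$ are small enough. A union bound gives the claim, which is trivial when $ck<1$.

For Theorem~\ref{th:main}, we bound the square root term of Proposition~\ref{prop:conc}, including its constant, by $\chi_{ij}\bar D/9+CL^2\lambda/k$. Together with Proposition~\ref{prop:gap}, this gives a universal $C_0\ge e$ such that, with probability at least $1-C_0d^3e^{-\lambda}$, all comparisons satisfy
\begin{equation}\label{key}
\hat\theta_{ij}-\hat\theta_{hl}\ge\tfrac19(\chi_{ij}-4\tau)\bar D-C_0(L^2\lambda/k+L\eps_{k/n}).
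\end{equation}
This holds for all $k$, $L$ and $\lambda\ge1$. If $2^L\ge16/\chi_*$, then $4\tau\le\chi_{ij}/2$, and the first term is at least $\mu/18$ by~\eqref{mu}. Take
\[
\lambda=\frac{k(\mu-18C_0L\eps_{k/n})_+}{36C_0L^2}.
\]
If $\lambda\ge1$, the right-hand side of~\eqref{key} is positive. Otherwise the asserted bound is trivial.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:vario}}

In this proof constants may depend on $\gamma$ and $K_W$. Let $W$ be either of the two extremal functions of an edge $e$, and let $w_0=(2K_W)^{-1/\gamma}\wedge1$. Markov's inequality gives $\bP(W<w_0)\le1/2$, and hence $\chi_*\ge w_0/2$. We take $L=\lceil\log_2(32/w_0)\rceil$.

Since $(1-e^y)^2/(1+e^y)\ge c(y^2\wedge1)$, equation~\eqref{D} implies
\begin{equation}\label{Dlog}
D_e\ge c\,\E(\log^2W\wedge1).
\end{equation}
With $\gamma'=\gamma\wedge1$ we have $\bP(|\log W|>y)\le(1+K_W)e^{-\gamma'y}$. Thus for $M\ge1$,
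\[
\E\log^2W\le CM^2D_e+Ce^{-\gamma'M/2}.
\]
Each $\Gamma^{(m)}_e$ equals $\Var(\log W)$ for one of the two orientations. In particular $D_e>0$, because $\Gamma_*>0$. The choice $M=(2/\gamma')\log(3/D_e)$ gives $\Gamma_*\le CD_e\log^2(3/D_e)$. It follows that $\Gamma_*\le C\sqrt{D_e}$, so that $\log(3/D_e)\le C\log(2+1/\Gamma_*)$. Therefore $\mu\ge c\Gamma_*/\log^2(2+1/\Gamma_*)$, and we conclude by Theorem~\ref{th:main} and~\eqref{bias}.

In the H\"usler--Reiss case $\log W$ is normal with mean $-\Gamma_e/2$ and variance $\Gamma_e\le C$. Then~\eqref{Dlog} gives $D_e\ge c\Gamma_e$ directly.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:minimax}}

The upper bound follows from Theorem~\ref{th:main}. Indeed $\mu\ge\alpha\beta$, and by~\eqref{bias} the bias term is at most $\alpha\beta/2$ once $n\ge C_\xi k\{KL/(\alpha\beta)\}^{1/\xi}$.

For the lower bound we construct $d-1$ laws in the class that have different trees but are hard to distinguish.

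\medskip\noindent\emph{Step 1: the tree models.} Put
\[
s=\sqrt\beta\le\tfrac12,\qquad\sigma=\log\frac{1+s}{1-s}\le3s,\qquad\ell=\tfrac12\log\frac1{4\alpha}.
\]
Note that $\ell$ is of the order of $\log(1/\alpha)$. Let $S$ and $S'$ be independent, with densities $2\sin^2(\pi y)$ on $[0,1]$ and $2e^{-4|y|}$ on $\mathbb R$. The density $f$ of $\ell S+S'$ satisfies $f\le2/\ell$ and $f(y+t)\le e^{4|t|}f(y)$. Let $A=0$ with probability $1-2\alpha$, and otherwise let $\log A$ have density $f$. Then
\[
\E A^2\le2\alpha e^{2\ell}\cdot\tfrac43=\tfrac23,\qquad\alpha\le\E(A\wedge1)\le2\alpha .
\]

We refer to the nodes $3,\dots,d$ as leaves. Let $T_0$ consist of the edge $(1,2)$ and the edges $(1,j)$, $j\ge3$. Let $T_j$ be obtained from $T_0$ by attaching the leaf $j$ to node $2$ instead. On each edge directed towards a leaf, the extremal function has the law of $A$. The variable $W^1_2$ takes the values $(1\mp s)/(1\pm s)$ with probabilities $(1\pm s)/2$. Then $\chi_{12}=1-s$ and $D_{12}=s^2=\beta$. The other edges have $\chi_e\ge\alpha$ and $D_e\ge(1-2\alpha)^2\ge\beta$. All these models satisfy the constraints on the edges.

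\medskip\noindent\emph{Step 2: the data.} Take independent variables as follows: $Z$ uniform on $(0,1)$, a uniform sign $\zeta$, copies $A_3,\dots,A_d$ of $A$, and $N_3,\dots,N_d$ uniform on $(0,1/(1-\E A))$. Let $M_1=1+s\zeta$ and $M_2=1-s\zeta$, and define $X_i=-Z_i$, where
\[
Z_1=Z/M_1,\qquad Z_2=Z/M_2,\qquad Z_i=(Z/M_i)\wedge N_i,\quad i\ge3 .
\]
Under the law $P_0$ we set $M_i=A_iM_1$ for all leaves. For a leaf $j$, the law $\tilde P_j$ differs from $P_0$ in that $M_j=A_jM_2$. The law $P_j$ makes this change only on the event $\{Z\le q_0\}$, where
\[
q_0=\Big(\frac{96\alpha\beta}{K\ell}\Big)^{1/\xi}.
\]
The margins are continuous, and by the symmetry of $\zeta$ they are the same under all these laws. In the next two steps we fix a non-empty $I\subset V$ and $\g u\in[0,1]^I$, and write $\bar u=\|\g u\|_\infty$.

\medskip\noindent\emph{Step 3: the tails of $P_0$ and $\tilde P_j$.} Consider $P_0$ or $\tilde P_j$, and let $R_I$ belong to the model on $T_0$ or $T_j$, respectively. Put $M=\min_{i\in I}u_iM_i$. Since $\E M_i^2\le5/4$,
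\begin{equation}\label{common}
0\le\E M-\bP(Z\le M)=\E(M-1)_+\le\E M^2/4\le\bar u^2 .
\end{equation}
For a leaf, $\{Z_i\le u_i\}$ is the union of the independent events $\{Z\le u_iM_i\}$ and $\{N_i\le u_i\}$. Using~\eqref{common} with $I=\{i\}$, we find for every node that
\begin{equation}\label{margins}
u_i-2u_i^2\le\bP(Z_i\le u_i)\le u_i .
\end{equation}

Now let $|I|\ge2$. Every path between two nodes meets $\{1,2\}$, and $W^2_1>0$ because $\E W^1_2=1$. By~\eqref{markov}, $x_1<\infty$ holds $\Lambda$-almost everywhere on $\{\g x_I\le\g u\}$. Hence~\eqref{Lambda} gives $R_I(\g u)=\E\min_{i\in I}u_iW^1_i$. This equals $\E M$, since $\g W^1$ has the law of $(M_i/M_1)_{i\in V}$ under the measure tilted by $M_1$.

The event $\{\g Z_I\le\g u\}$ contains $\{Z\le M\}$. On their difference, some leaf $i\in I$ has $N_i\le u_i$, and any fixed $i'\in I\setminus\{i\}$ has $Z_{i'}\le u_{i'}$. These two events are independent and each has probability at most $\bar u$. Together with~\eqref{common},
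\begin{equation}\label{tail1}
|\bP(\g Z_I\le\g u)-R_I(\g u)|\le(|I|+1)\bar u^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the tail of $P_j$.} Let $\Delta$ be the probability of $\{\g Z_I\le\g u\}$ under $P_j$ minus that under $\tilde P_j$. It vanishes unless $j\in I$. In that case let $J(\zeta)$ be the indicator of $\{Z_i\le u_i\text{ for all }i\in I\setminus\{j\}\}$, and let $J'(\zeta)$ be the indicator of $\{Z\le u_jA_j(1+s\zeta)\}\cup\{N_j\le u_j\}$. The notation suppresses all variables other than $\zeta$. Averaging over $\zeta$ gives
\[
\Delta=\tfrac12\E\big[\one\{Z>q_0\}\{J(1)-J(-1)\}\{J'(1)-J'(-1)\}\big].
\]
Put $A_1=A_2=1$ and $\mathcal B_i=\{(1-s)A_iu_i<Z\le(1+s)A_iu_i\}$. The integrand vanishes outside $\mathcal B_j\cap\bigcup_{i\in I\setminus\{j\}}\mathcal B_i$. Given all variables except $A_j$, the event $\mathcal B_j$ confines $\log A_j$ to an interval of length $\sigma$. Its conditional probability is thus at most $2\alpha\sigma\cdot2/\ell\le12\alpha s/\ell$. Since $\xi\le1$ and $\E A_i^{1+\xi}\le1$,
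\[
\bP(\mathcal B_i,Z>q_0)\le\E[2sA_i\bar u\,\one\{2A_i\bar u>q_0\}]\le4s\bar u^{1+\xi}q_0^{-\xi}.
\]
Consequently,
\begin{equation}\label{tail2}
|\Delta|\le24(|I|-1)\frac{\alpha\beta}{\ell q_0^\xi}\bar u^{1+\xi}=\frac{|I|-1}4K\bar u^{1+\xi}.
\end{equation}

The events $\{U_i\le u_i\}$ and $\{Z_i\le u_i\}$ are nested, and by~\eqref{margins} their probabilities differ by at most $2\bar u^2$. Combining this with~\eqref{tail1} and~\eqref{tail2}, we obtain under $P_0$ and under each $P_j$ that
\[
|\bP(\g U_I\le\g u)-R_I(\g u)|\le\{3|I|+1+(|I|-1)K/4\}\bar u^{1+\xi}.
\]
As $I$ is arbitrary, $P_0$ and $P_j$ are in the domains of attraction of the models on $T_0$ and $T_j$. For $|I|\le3$ the constant is at most $10+K/2\le K$. Hence $P_0,P_3,\dots,P_d$ belong to $\mathcal P(d,\alpha,\beta,K,\xi)$.

\medskip\noindent\emph{Step 5: the divergence.} Let $f_0$ be the density of $\ell S$. The function $\sqrt{f_0}$ is absolutely continuous, and the integral of its squared derivative is $\pi^2/\ell^2$. Convolution does not increase the Hellinger distance. Thus $f_\pm=f(\cdot\pm\sigma)$ satisfies $\int(\sqrt{f_\pm}-\sqrt f)^2\le\pi^2\sigma^2/\ell^2$. Since $f_\pm/f\le e^{4\sigma}\le81$,
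\[
\KL(f_\pm\,\|\,f)\le\int\frac{(f_\pm-f)^2}f\le100\int(\sqrt{f_\pm}-\sqrt f)^2\le\frac{C\beta}{\ell^2}.
\]
Under $P_0$ and $P_j$, the vector $\g X$ is the same function of $Z$, $\zeta$ and $(M_i,N_i)_{i\ge3}$. The joint laws of these variables differ only in the conditional law of $M_j$ given the others, and only when $Z\le q_0$. There both conditional laws have mass $1-2\alpha$ at zero, and the densities of $\log M_j$ differ by a shift of size $\sigma$. The data processing inequality gives
\[
\KL(P_j\,\|\,P_0)\le Cq_0\alpha\beta/\ell^2 .
\]

\medskip\noindent\emph{Step 6: conclusion.} Suppose that $\hat T$ has error probability at most $\delta$ on the class. Then some leaf $j$ satisfies $P_0^{\otimes n}(\hat T=T_j)\le\delta/(d-2)$, whereas $P_j^{\otimes n}(\hat T=T_j)\ge1-\delta$. Applying the data processing inequality to this event, and using $\delta\le1/4$ and $d\ge3$, we find
\[
n\KL(P_j\,\|\,P_0)\ge(1-\delta)\log\frac{d-2}\delta-\log2\ge\frac14\log\frac{d-2}\delta\ge\frac18\log\frac d\delta .
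\]
Therefore $n\ge c\,\ell^2\log(d/\delta)/(\alpha\beta q_0)\ge c_\xi N$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:adapt}}

For each $L\le\log_2n$ apply~\eqref{key} with $k=2^L$ and $\lambda_L=\log(2C_0d^3L^2/\delta)$. The exceptional probabilities sum to at most $\delta$, and we work outside the exceptional events. Choose $C_1\ge1$ so large that $(C_0L^2\lambda_L+1)2^{-L}\le t_L/2$ for all $L$, $d$ and $\delta$.

Since $t_1>\mu/18$, we have $L_*\ge2$ and $t_{L_*-1}>\mu/18$. Thus
\[
2^{L_*}\le36C_1L_*^2\log(dL_*/\delta)/\mu ,
\]
which implies the stated bound on $L_*$. By~\eqref{bias}, the assumption on $n$ with a large enough $C_\xi$ ensures that $2^{L_*}\le n$ and that $C_0L\eps_{2^L/n}<\mu/36$ for all $L\le L_*$. As $\tau=2/k$ and $\bar D\le1$, inequalities~\eqref{key} and~\eqref{mu} give, for these $L$,
\begin{equation}\label{adapt}
\hat\theta_e-\hat\theta_{e'}>\frac\mu{12}-\frac{t_L}2,\qquad e'\notin E,\quad e\in\ph(e';T).
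\end{equation}
If $L\le L_*$ and $\hat T_L\ne T$, apply~\eqref{exchange} with $T'=\hat T_L$. This yields $\hat m_L\le\hat\theta_{e'}-\hat\theta_e<t_L$, so the procedure does not stop at $L$. At $L=L_*$ the right-hand side of~\eqref{adapt} is at least $t_{L_*}$, and hence $\hat T_{L_*}=T$ and $\hat m_{L_*}>t_{L_*}$. The procedure therefore stops no later than at $L_*$ and returns $T$.\hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem[Bresler and Karzand(2020)]{BK} Bresler, G. and M. Karzand (2020). Learning a tree-structured Ising model in order to make predictions. \emph{Ann. Statist.} 48, 713--737.

\bibitem[B\"ucher et al.(2026)]{BCEV} B\"ucher, A., Y. Choi, K. Effertz, and S. Volgushev (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

\bibitem[Chow and Liu(1968)]{CL} Chow, C. and C. Liu (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory} 14, 462--467.

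\bibitem[Drees and Huang(1998)]{DH} Drees, H. and X. Huang (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{J. Multivariate Anal.} 64, 25--47.

\bibitem[Engelke and Hitz(2020)]{EH} Engelke, S. and A. S. Hitz (2020). Graphical models for extremes. \emph{J. R. Stat. Soc. Ser. B} 82, 871--932.

\bibitem[Engelke et al.(2024)]{EIT} Engelke, S., J. Ivanovs, and J. D. Th{\o}stesen (2024). L\'evy graphical models. arXiv:2410.19952.

\bibitem[Engelke et al.(2021)]{ELV} Engelke, S., M. Lalancette, and S. Volgushev (2021). Learning extremal graphical structures in high dimensions. arXiv:2111.00840.

\bibitem[Engelke and Volgushev(2022)]{EV} Engelke, S. and S. Volgushev (2022). Structure learning for extremal tree models. \emph{J. R. Stat. Soc. Ser. B} 84, 2055--2087. arXiv:2012.06179.

\bibitem[Gin\'e et al.(2000)]{GLZ} Gin\'e, E., R. Lata{\l}a, and J. Zinn (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.

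\bibitem[Houdr\'e and Reynaud-Bouret(2003)]{HR} Houdr\'e, C. and P. Reynaud-Bouret (2003). Exponential inequalities, with constants, for U-statistics of order two. In \emph{Stochastic Inequalities and Applications}, 55--69. Birkh\"auser.

\bibitem[Hu et al.(2024)]{HPS} Hu, S., Z. Peng, and J. Segers (2024). Modeling multivariate extreme value distributions via Markov trees. \emph{Scand. J. Stat.} 51. arXiv:2208.02627.

\bibitem[Hu and Segers(2026)]{HS} Hu, S. and J. Segers (2026). Estimating the H\"usler--Reiss variogram matrix by clipped moments. arXiv:2607.19672.

\bibitem[Krupskii and Joe(2015)]{KJ} Krupskii, P. and H. Joe (2015). Tail-weighted measures of dependence. \emph{J. Appl. Stat.} 42, 614--629.

\bibitem[Le Cam(1986)]{LC} Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem[Lepskii(1991)]{Lep} Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

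\bibitem[Massart(1990)]{Mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

\bibitem[Mourahib et al.(2026)]{MES} Mourahib, A., S. Engelke, and J. Segers (2026). Not everything breaks at once: graphical models for multivariate tails with multiple extreme directions. arXiv:2612.36942.

\bibitem[Resnick(2008)]{Res} Resnick, S. I. (2008). \emph{Extreme Values, Regular Variation and Point Processes}. Springer.

\bibitem[Segers(2020)]{Seg} Segers, J. (2020). One- versus multi-component regular variation and extremes of Markov trees. \emph{Adv. in Appl. Probab.} 52, 855--878.

\bibitem[Siburg and Strothmann(2021)]{SS} Siburg, K. F. and C. Strothmann (2021). A Markov product for tail dependence functions. \emph{J. Math. Anal. Appl.} 498. arXiv:2003.09636.

\bibitem[Wellner(1978)]{Wel} Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 45, 73--88.

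\end{thebibliography}
\end{document}
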